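# Statistical Inference for Matching Decisions from the Minimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform observes noisy rewards from $T$ random matchings of $d_1$ participants to $d_2\ge d_1$ tasks, and the mean rewards form a low-rank matrix. Duan, Ma, Xia and Xu (2025) proved a Berry–Esseen theorem for linear forms of this matrix. For the total reward of a matching, with noise comparable to the rewards, their bound tends to zero only if $T\gg d_2\log d_2$. We construct a polynomial-time estimator and a standard error whose normal approximation error is $O(d_1^{-1}\sqrt{d_2/T})$ as soon as $T\ge C\sqrt{d_2/d_1}$. In a balanced market, a bounded number of rounds therefore gives asymptotically exact confidence intervals, although the matrix cannot be estimated consistently. The threshold is optimal up to a constant: below it, even the sign of the total reward cannot be determined reliably. Our theorems cover every linear form, and they recover the earlier variance and error bound under the earlier assumptions.

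## 1 Introduction

A platform that assigns workers to tasks, or patients to physicians, may run several rounds of random assignments before committing to a new matching. Random rounds forgo reward, so their number is the main cost of the experiment. This paper asks: *How many rounds are needed for a valid confidence interval for the total reward of a matching? How accurate is its coverage?*

Let $M\in\mathbb R^{d_1\times d_2}$ be the low-rank matrix of mean rewards, and let $\langle M,Q\rangle$ be the target. Write $\alpha=d_2/d_1$ for the aspect ratio and $\sigma$ for the noise level. Let $\rho=\sigma\sqrt{d_1d_2}/\lambda_{\min}$ be the noise-to-signal ratio of one observation, and let $\mathcal P_M$ be the projection onto the tangent space at $M$. Theorem 1 of Duan et al. (2025) gives an estimator with

$$
\sup_x\Big|\mathbb P\Big(\frac{\langle \widehat M-M,Q\rangle}{\sigma\|\mathcal P_M(Q)\|_{\rm F}\sqrt{d_2/T}}\le x\Big)-\Phi(x)\Big|
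\lesssim\sqrt{\frac{\alpha\log^3d_2}{T}}+\rho\sqrt{\frac{\alpha\log d_2}{Td_1}}\,\frac{\|Q\|_{\ell_1}}{\|\mathcal P_M(Q)\|_{\rm F}}. \tag{1}
$$

It assumes $T\gtrsim(1+\rho)^2\alpha^2\log^2d_2$, i.i.d. sub-Gaussian noise, a polynomial bound on $\|M\|_{\max}/\sigma$, and $\alpha$ bounded away from one.

If $Q$ is a complete matching, the last term in (1) has order $\rho\sqrt{d_2\log d_2/T}$. For $\rho\asymp1$, this is small only after every participant has met every task many times.

### 1.1 Main contribution

The table compares the guarantees for a complete matching when $\rho\asymp1$.

| | Duan et al. (2025) | This paper |
|---|---|---|
| Rounds for a normal limit | $T\gtrsim\alpha^2\log^2d_2$ and $T\gg d_2\log d_2$ | $T\ge C\sqrt\alpha$ and $T\gg\alpha/d_1$ |
| Berry–Esseen bound | no smaller than $\sqrt{d_2\log d_2/T}$ | $d_1^{-1}\sqrt{d_2/T}$, studentized |
| Rounds for the variance in (1) | as in the first row | $T\gg\alpha$ |

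*Inference with few rounds.* Theorem 1 is a Berry–Esseen bound for the studentized estimate of any linear form. It needs no consistent estimate of $M$ or of its singular spaces, and it allows square markets and heteroskedastic noise. For a matching in a balanced market its rate is $(Td_1)^{-1/2}$, the inverse square root of the number of observed rewards, even when $T$ is bounded.

*Efficiency with more rounds.* Theorem 2 shows that our estimator, which differs from that of Duan et al., attains their variance. It implies (1) under their hypotheses.

*Optimality.* Theorem 3 shows that both conditions in the first row of the table are necessary, up to the constant $C$, for estimating the average reward of a matching consistently. It also shows that our intervals have the optimal order of length.

### 1.2 Related works

*Inference for matrix completion.* Chen et al. (2019) treat entries, and Xia and Yuan (2021) treat linear forms, under independent sampling. Ma et al. (2023) refine the latter result by multiplying a debiased matrix by incoherent initial singular vectors, a device we also use. Their bound still contains $\|Q\|_{\ell_1}/\|\mathcal P_M(Q)\|_{\rm F}$. Chernozhukov et al. (2023) and Choi et al. (2023) study averages of entries, the latter with weight matrices that need only be correlated with the factors. These matrix completion results assume a growing number of observations per row and column. Lei and Ross (2023) estimate column means from short panels. For matching data, Tang et al. (2026) give estimation rates, and Duan et al. (2025) is the closest work on inference.

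*Very sparse matrix completion.* Under independent sampling, singular vectors can be weakly recovered at bounded degree (Bordenave et al., 2020). For long matrices, $O(\sqrt{d_1d_2})$ entries suffice to weakly recover the short side (Stephan and Zhu, 2023). We show that this many rewards also suffice for inference on a matching, whose value depends on both sides of the market.

*Tools.* Our estimator builds on the generalized Nyström formula (see Nakatsukasa, 2020), a relative of instrumental-variable factor analysis (Hägglund, 1982). The initialization combines the Fantope relaxation (Vu et al., 2013) with Grothendieck's inequality as used by Guédon and Vershynin (2016). The split-sample variance estimate is in the spirit of Kline et al. (2020). Lemmas 1 and 2 are versions of the combinatorial variance formula and central limit theorem (Hoeffding, 1951; Bolthausen, 1984; Chen and Fang, 2015). The lower bound uses the second-moment cycle counting of sparse community detection (Mossel et al., 2015).

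## 2 The Matching Problem

Let $d_2\ge d_1\ge2$. The matrix $M=U\Lambda V^\top$ has rank $r$, smallest nonzero singular value $\lambda_{\min}$, and condition number at most $\kappa$. It is incoherent:
$$\|U\|_{2,\max}\le\mu\sqrt{r/d_1},\qquad\|V\|_{2,\max}\le\mu\sqrt{r/d_2},$$
where $\|\cdot\|_{2,\max}$ is the largest row norm. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{\ell_q}$ and $\|\cdot\|_{\max}$ for entrywise norms, and $\circ$ for the entrywise product. Put
$$\omega=\frac{\lambda_{\min}}{\sqrt{d_1d_2}},\qquad \rho=\frac\sigma\omega,\qquad b=1+\rho,\qquad \mathcal P_M(Q)=Q-(I-UU^\top)Q(I-VV^\top).$$
Then $\omega\le\|M\|_{\max}\le\kappa\mu^2r\omega$.

In each round $t\le T$, an independent uniform injection $\pi_t:[d_1]\to[d_2]$ is drawn. We observe $\pi_t$ and the rewards $M_{i\pi_t(i)}+\xi_{ti}$ for $i\in[d_1]$. Let $X_t$ be the $0/1$ matrix of $\pi_t$, and let $Y_t$ contain the observed rewards, with zeros elsewhere.

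Given the matchings, the noises are independent and centered, and the law of $\xi_{ti}$ depends only on the pair $(i,\pi_t(i))$. For the pair $(i,j)$ it has variance $\sigma_{ij}^2\ge\sigma^2>0$ and fourth moment at most $(\chi\sigma)^4$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $r,\mu,\kappa,\chi$. The procedure uses $r$ and the upper bound $\mu$.

We measure a target by the largest load it places on one agent:
$$\|Q\|_{\rm cap}=\max\Big\{\max_i\sum_j|Q_{ij}|,\ \max_j\sum_i|Q_{ij}|\Big\}.$$
A complete matching has $\|Q\|_{\rm cap}=1$, whereas $\|Q\|_{\ell_1}=d_1$.

## 3 Learning Instruments for the Rewards

For a block $\mathcal D$ of rounds and a matrix $M'$ independent of that block,
$$\bar Y(\mathcal D,M')=M'+\frac{d_2}{|\mathcal D|}\sum_{t\in\mathcal D}(Y_t-X_t\circ M')$$
is unbiased for $M$. Given *instruments* $A\in\mathbb R^{d_1\times r}$ and $B\in\mathbb R^{d_2\times r}$, define
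$$J(Y)=B(A^\top YB)^{-1}A^\top .$$
The identity $M=MJ(M)M$ holds whenever $U^\top A$ and $V^\top B$ are invertible. Thus the instruments need only be correlated with the singular spaces.

We learn them from the first $T_0$ rounds. Block sizes are assumed to be integers, and any quantity left undefined by a singular inverse or a nonpositive $\hat\lambda^2$ is set to zero.

**Algorithm 1.** The inputs are $r$, $\mu$ and an integer $k\ge1$. Split the $T_0$ rounds into six equal blocks $\mathcal D_1,\dots,\mathcal D_6$, and put $\bar Y_l=\bar Y(\mathcal D_l,0)$ for $l\le4$.

1. Maximize $\langle\bar Y_1\bar Y_2^\top,\Pi\rangle$ over symmetric $\Pi$ with $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi=r$ and $\max_i\Pi_{ii}\le\mu^2r/d_1$. Let $\hat\lambda^2$ be the maximum, and let $A_0$ contain the top $r$ eigenvectors of a maximizer $\widehat\Pi$.
2. Set $B=\mathsf{clip}(\bar Y_3^\top A_0/\hat\lambda)$ and $A=\mathsf{clip}(\bar Y_4B/\hat\lambda)$. Here $\mathsf{clip}$ projects each row onto the ball of radius $R_0=4\mu\sqrt{r/d_1}$.
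3. Start from $M'=0$. Let $\mathcal D$ run through $k$ equal parts of $\mathcal D_5$, followed by $\mathcal D_6$. Each time, compute $\bar Y=\bar Y(\mathcal D,M')$ and replace $M'$ by $\bar YJ(\bar Y)\bar Y$, truncated entrywise at $\pm2\mu^2r\hat\lambda/\sqrt{d_1d_2}$. Call the last iterate $M^{\sf init}$.

For a sufficiently large constant $C_1$, we assume
$$\max\{C_1b^2\sqrt\alpha,\ b\sqrt T\}\le T_0\le T/2, \tag{2}$$
together with one of the following conditions.

- **(a)** $\|M\|_{\max}\le\chi\sigma$. In this case we take $k=1$.
- **(b)** The noises have $\psi_2$-norm at most $\chi\sigma$, $\|M\|_{\max}\le2^k\sigma$, and $T_0\ge C_1k\alpha\log(d_2T)$.

The default choice $T_0=T/2$ satisfies (2) whenever $T\ge2C_1b^2\sqrt\alpha$.

**Proposition 1.** *Assume (2) and either (a) or (b). There is an event $\mathcal E$, determined by the first $T_0$ rounds, with $\mathbb P(\mathcal E^c)\lesssim b^2\sqrt\alpha/(T_0d_1)$, on which*
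$$
\begin{gathered}
\|A\|_{2,\max}+\|B\|_{2,\max}\lesssim d_1^{-1/2},\qquad \|B\|_{\rm F}\lesssim\alpha^{1/4},\\
\|(U^\top A)^{-1}\|+\|(V^\top B)^{-1}\|\lesssim1,\qquad\|M^{\sf init}-M\|_{\max}\lesssim\sigma .
\end{gathered}\tag{3}
$$
*Moreover,*
$$
\begin{gathered}
\mathbb E\big[(\|(I-UU^\top)A\|_{\rm F}^2+\|(I-VV^\top)B\|_{\rm F}^2)\mathbf 1_{\mathcal E}\big]\lesssim b^2\alpha/T_0,\\
\max_{i,j}\mathbb E\big[(M^{\sf init}-M)_{ij}^2\mathbf 1_{\mathcal E}\big]\lesssim\sigma^2\alpha/T_0 .
\end{gathered}\tag{4}
$$

**Remark 1.** Condition (b) serves only to keep the error proportional to $\sigma$ when the noise is very small. If $\|M\|_{\max}$ is known up to a constant, adding independent Gaussian noise of that size to the rewards restores (a).

## 4 Evaluating Matching Decisions

Split the remaining rounds into blocks $\mathcal I$ and $\mathcal J$ of size $N=(T-T_0)/2$, and abbreviate $\bar Y_{\mathcal D}=\bar Y(\mathcal D,M^{\sf init})$. With $\widehat J=J(\bar Y_{\mathcal I})$ and $\bar Y=(\bar Y_{\mathcal I}+\bar Y_{\mathcal J})/2$, our estimator is
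$$\widehat M=\bar Y-(I-\bar Y_{\mathcal I}\widehat J)\,\bar Y\,(I-\widehat J\bar Y_{\mathcal I}).$$
It does not depend on $Q$. We have $\langle\widehat M,Q\rangle=\langle\bar Y,\mathcal W(\bar Y_{\mathcal I})\rangle$, where
$$\mathcal W(Y)=Q-(I-YJ(Y))^\top Q\,(I-J(Y)Y)^\top .$$

**Variance estimation.** With few rounds, the randomness of the matchings and the error in the weights both contribute to the variance at first order. To estimate these contributions, define
$$\mathcal B(F,G)=\langle F,G\rangle-\langle F\mathbf 1,G\mathbf 1\rangle-\langle F^\top\mathbf 1,G^\top\mathbf 1\rangle+d_2^{-1}(\mathbf 1^\top F\mathbf 1)(\mathbf 1^\top G\mathbf 1).$$
Split $\mathcal I$ into four equal parts $\mathcal I_1,\dots,\mathcal I_4$, and set
$$
\begin{aligned}
\hat v(F)={}&\frac{2d_2^2}{N^2}\sum_{t\in\mathcal I_3\cup\mathcal I_4}\|F\circ(Y_t-X_t\circ M^{\sf init})\|_{\rm F}^2\\
&+\frac{d_2}{N(d_2-1)}\,\mathcal B\big(F\circ(\bar Y_{\mathcal I_3}-M^{\sf init}),\,F\circ(\bar Y_{\mathcal I_4}-M^{\sf init})\big).
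\end{aligned}
$$
With $W_l=\mathcal W(\bar Y_{\mathcal I_l})$, the standard error $\hat s\ge0$ is given by
$$\hat s^2=\Big(\tfrac18\hat v(W_1+W_2)-\tfrac3{32}\hat v(W_1-W_2)\Big)_+ .$$

**Normal approximation.** For $Q\neq0$, put $\Upsilon_Q=\|\mathcal P_M(Q)\|_{\rm F}+\rho\|Q\|_{\rm F}/\sqrt{Td_1}$ and
$$\delta_Q=\sqrt{\frac\alpha T}\,\min\Big\{1,\frac{\|Q\|_{\rm cap}}{\sqrt{d_1}\,\Upsilon_Q}\Big\}+\rho\sqrt{\frac{\alpha}{Td_1}}\,\frac{\|Q\|_{\rm cap}}{\Upsilon_Q}.$$

**Theorem 1 (studentized inference).** *Assume (2) and either (a) or (b). For every $Q\ne0$,*
$$\sup_x\big|\mathbb P\big(\langle\widehat M-M,Q\rangle\le x\hat s\big)-\Phi(x)\big|\le C\delta_Q,$$
*and $\hat s\le C\sigma\|Q\|_{\rm cap}\sqrt{d_2/T}$ with probability at least $1-C\delta_Q$. If $Q$ is a complete matching, then*
$$\delta_Q\le(1+\rho)\sqrt{\frac{\alpha}{Td_1}} .$$

The last assertion holds because a complete matching has $QQ^\top=I$, so that $\Upsilon_Q\ge\|U^\top Q\|_{\rm F}=\sqrt r$. In particular, the interval $\langle\widehat M,Q\rangle\pm z\hat s$ has coverage $2\Phi(z)-1+O(\delta_Q)$.

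**Remark 2.** Suppose $Q$ is the difference of two complete matchings that disagree on $h$ participants. Then $\|Q\|_{\rm cap}\le2$ and $\|Q\|_{\rm F}^2=2h$, so $\delta_Q\le(1+\rho^{-1})\sqrt{2\alpha/h}$. This holds even if $\mathcal P_M(Q)=0$, where the statistic in (1) is undefined.

**Efficiency.** The next theorem uses the normalization of (1), which is the Cramér–Rao standard deviation under Gaussian noise.

**Theorem 2 (efficient inference).** *In the setting of Theorem 1, suppose that $\sigma_{ij}=\sigma$ for all $i,j$ and that $\mathcal P_M(Q)\ne0$. Then*
$$\sup_x\Big|\mathbb P\Big(\frac{\langle \widehat M-M,Q\rangle}{\sigma\|\mathcal P_M(Q)\|_{\rm F}\sqrt{d_2/T}}\le x\Big)-\Phi(x)\Big|\lesssim\delta_Q+\frac{T_0}T+\frac{b^2\alpha}{T_0}+\frac{\rho^2\|Q\|_{\rm F}^2}{Td_1\|\mathcal P_M(Q)\|_{\rm F}^2}.$$
*Under the hypotheses of (1), with sufficiently large constants, take $k\asymp\log d_2$ and $T_0\asymp b\sqrt{\alpha T}+k\alpha\log(d_2T)$. Then (1) holds for $\widehat M$ with its right side divided by $\sqrt{\log d_2}$.*

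For a complete matching under (a), the choice $T_0\asymp b\sqrt{\alpha T}$ makes the bound $O(b\sqrt{\alpha/T})$. When $\rho\asymp1$, it therefore suffices that the expected number of observations per task diverges.

## 5 The Necessary Number of Rounds

For a given $\omega>0$, let $\mathcal R$ be the set of rank-one matrices whose entries all have absolute value in $[\omega,2\omega]$. These matrices are incoherent with $\mu=2$ and have $\lambda_{\min}\asymp\omega\sqrt{d_1d_2}$.

**Theorem 3 (lower bounds).** *Let the noise be $N(0,\sigma^2)$, let $Q$ be a complete matching, and let $\hat\theta$ be any estimator. There is an absolute constant $c>0$ such that:*

*(i) if $T\le c(1+\sigma/\omega)^2\sqrt\alpha$, then $\sup_{M\in\mathcal R}\mathbb P(|\hat\theta-\langle M,Q\rangle|\ge d_1\omega)\ge1/3$;*

*(ii) for every $T$, $\sup_{M\in\mathcal R}\mathbb P\big(|\hat\theta-\langle M,Q\rangle|\ge\frac14\min\{d_1\omega,\sigma\sqrt{d_2/T}\}\big)\ge1/3$.*

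The estimate zero already has error at most $2d_1\omega$. Error $o_p(d_1\omega)$ thus requires both $T\gtrsim b^2\sqrt\alpha$ and $\rho\sqrt{\alpha/(Td_1)}\to0$. Under (a), these are the conditions under which Theorem 1 gives asymptotically exact intervals, up to the constant in the first one.

**Remark 3.** The rate $\sqrt{\alpha/(Td_1)}$ cannot be improved even for the oracle statistic $(d_2/T)\sum_{t,i}\xi_{ti}\mathcal P_M(Q)_{i\pi_t(i)}$. If $M$ is constant and $\xi_{ti}=\pm\sigma$, this statistic is a multiple of an integer-valued variable with variance $Td_1/\alpha$. By Chebyshev's inequality, it has an atom of mass $\gtrsim\min\{1,\sqrt{\alpha/(Td_1)}\}$.

## 6 Extension: one-to-many matching

Suppose that $d_2\ge Kd_1$ and that participants independently receive $\mathrm{Bin}(K,p_0)$ tasks, allocated uniformly without overlap. Give each participant $K$ slots and place the observed tasks in uniformly random distinct slots. This is the one-to-one model for $\widetilde M=M\otimes\mathbf 1_K$, with each reward retained independently with probability $p_0$.

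Divide $Y_t-X_t\circ M'$ by $p_0$ wherever it occurs, including for $M'=M^{\sf init}$. With $\Delta=M-M'$, the residual of a matched pair still has mean $\Delta_{ij}$. Its variance becomes $\{\sigma_{ij}^2+(1-p_0)\Delta_{ij}^2\}/p_0$, and its moment bounds change by factors depending on $p_0$. The proofs use only these properties and the conditional independence of the residuals.

Theorems 1 and 2 therefore apply to $\widetilde M$ and $\widetilde Q=Q\otimes\mathbf 1_K/K$, with constants depending also on $p_0$. We have $\langle\widetilde M,\widetilde Q\rangle=\langle M,Q\rangle$ and $\|\mathcal P_{\widetilde M}(\widetilde Q)\|_{\rm F}^2=\|\mathcal P_M(Q)\|_{\rm F}^2/K$. So the variance in Theorem 2 becomes $\sigma^2d_2\|\mathcal P_M(Q)\|_{\rm F}^2/(TKp_0)$, as in Duan et al. (2025). We do not treat their two-sided arrival or non-uniform designs.

## 7 Proof Sketch of Theorem 1

*Step 1: An exact decomposition.* Let $Z=\bar Y_{\mathcal I}-M$ and $Z'=\bar Y_{\mathcal J}-M$. Since the two blocks have equal weight, the terms quadratic in $Z$ alone cancel:
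$$2\langle\widehat M-M,Q\rangle=\langle Z,\mathcal W(M)\rangle+\langle Z',\mathcal W(M+Z)\rangle+\text{a cubic remainder}.$$

*Step 2: Conditioning on $\mathcal I$.* The weights $\mathcal W(M+Z)$ need not be close to $\mathcal W(M)$. However, the second term is conditionally a sum of linear permutation statistics. Its conditional variance aggregates over the whole market, and so it concentrates even when $T$ is bounded.

*Step 3: Smoothing.* The remainder and $\hat s$ do not involve $\mathcal J$. After we integrate out $\mathcal J$, they appear only inside the smooth function $\Phi$. First and second moment bounds then give the Berry–Esseen rate without logarithmic loss.

## A Proofs of Main Results

In the appendices we write $n=d_1$, $m=d_2$ and $\lambda=\lambda_{\min}$. The rows of $A$ and $B$ are $A_i$ and $B_j$.

We first state three lemmas, proved in Appendix C, about one block $\mathcal D$ of $N$ rounds and a deterministic $M'$. Put
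$$\Delta=M-M',\qquad\varsigma=\sigma+\|\Delta\|_{\max},\qquad\tau=\varsigma\sqrt{m/N},\qquad\gamma=\varsigma m/N,$$
$$Z=\bar Y(\mathcal D,M')-M=\sum_{t,i}g_{ti}-\Delta,\qquad g_{ti}=\frac mN(\Delta_{i\pi_t(i)}+\xi_{ti})\,e_ie_{\pi_t(i)}^\top .$$
We realize $\xi_{ti}$ as a function of $(i,\pi_t(i),\zeta_{ti})$, where the $\zeta_{ti}$ are independent uniform variables. Since $\pi_t(i)$ is uniform, every seminorm $|\cdot|$ satisfies
$$\sum_{t,i}\mathbb E|g_{ti}|^q\lesssim\tau^2\gamma^{q-2}\sum_{i,j}|e_ie_j^\top|^q,\qquad q=1,2,4. \tag{5}$$
Let $v(F)=\operatorname{Var}\langle Z,F\rangle$ and $\Gamma(F)=\tau\gamma\|F\|_{\ell_4}^2$.

**Lemma 1.** *For every $F$,*
$$v(F)=\frac mN\sum_{i,j}F_{ij}^2(\sigma_{ij}^2+\Delta_{ij}^2)+\frac{m}{N(m-1)}\mathcal B(F\circ\Delta,F\circ\Delta),$$
*and $0\le v(F)-\frac mN\sum_{i,j}F_{ij}^2\sigma_{ij}^2\le\frac{2m}N\|F\circ\Delta\|_{\rm F}^2$.*

**Lemma 2.** *Let $S=\sum_{t,i}\phi_{ti}$, where $\phi_{ti}$ is any real function of $(\pi_t(i),\zeta_{ti})$. Then $\operatorname{Var}S\lesssim\sum\mathbb E\phi_{ti}^2$. If $\operatorname{Var}S>0$, the Kolmogorov distance between the standardized $S$ and $N(0,1)$ is $\lesssim(\sum\mathbb E\phi_{ti}^4)^{1/2}/\operatorname{Var}S$. For $S=\langle Z,F\rangle$, it is $\lesssim\Gamma(F)/v(F)$.*

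For a linear map $\mathcal L$ from matrices to a Euclidean space, let $\|\mathcal L\|$ and $\|\mathcal L\|_{\rm HS}$ be its operator and Hilbert–Schmidt norms. Let $|\mathcal L|_\infty=\max_{i,j}\|\mathcal L(e_ie_j^\top)\|$. Matrices carry the Frobenius norm in these definitions.

**Lemma 3.** *For every deterministic vector $w$,*
$$\operatorname{Var}\|w+\mathcal LZ\|^2\lesssim\big(\tau^2\|\mathcal L\|^2+\gamma^2|\mathcal L|_\infty^2\big)\big(\|w\|^2+\tau^2\|\mathcal L\|_{\rm HS}^2\big).$$
*In particular, $\mathbb E\langle Z,F\rangle^4\lesssim(\tau^2\|F\|_{\rm F}^2+\gamma^2\|F\|_{\max}^2)\,\tau^2\|F\|_{\rm F}^2$.*

### A.1 Proof of Theorem 1

Condition on the first $T_0$ rounds and suppose that (3) holds. Scale $Q$ so that $\|Q\|_{\rm cap}=1$. The map $J$ is unchanged when $A$ and $B$ are multiplied on the right by invertible matrices. We may therefore assume $U^\top A=V^\top B=I$, and (3) remains valid.

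We apply the lemmas with $M'=M^{\sf init}$. Then $\varsigma\asymp\sigma$, $N\asymp T$, and Lemma 1 gives $v(F)\asymp\tau^2\|F\|_{\rm F}^2$. With $\beta=\alpha^{1/4}$, the condition $T\gtrsim b^2\beta^2$ gives
$$\gamma\lesssim\tau\beta\sqrt n\lesssim\lambda. \tag{6}$$

**Step 1: Decomposition.** Let $Z=\bar Y_{\mathcal I}-M$, $Z'=\bar Y_{\mathcal J}-M$, $P=UA^\top$ and $P'=BV^\top$. Put
$$Q_\perp=(I-P)^\top Q(I-P')^\top,\qquad W=Q-Q_\perp=\mathcal W(M),\qquad\widehat W=\mathcal W(\bar Y_{\mathcal I}),$$
$$H_0=A^\top ZB,\qquad H_1=B^\top Z^\top Q_\perp,\qquad H_2=Q_\perp Z^\top A,\qquad H_3=H_2^\top ZB .$$
Suppose that $G=A^\top\bar Y_{\mathcal I}B=\Lambda+H_0$ is invertible. Then $A^\top(I-\bar Y_{\mathcal I}\widehat J)=0$ and $(I-\widehat J\bar Y_{\mathcal I})B=0$. Also $(I-P)M=0$ and $M(I-P')=0$. Hence
$$I-\bar Y_{\mathcal I}\widehat J=(I-P)(I-Z\widehat J),\qquad I-\widehat J\bar Y_{\mathcal I}=(I-\widehat JZ)(I-P').$$
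Using $\widehat JM\widehat J=\widehat J-\widehat JZ\widehat J$, we obtain
$$(I-\bar Y_{\mathcal I}\widehat J)(M+\tfrac12Z)(I-\widehat J\bar Y_{\mathcal I})=\tfrac12(I-P)(Z-Z\widehat JZ\widehat JZ)(I-P').$$
It follows that
$$2\langle\widehat M-M,Q\rangle=L+\langle Z',\widehat W\rangle+R,\qquad L=\langle Z,W\rangle,\quad R=\operatorname{tr}(H_3G^{-1}H_0G^{-1}), \tag{7}$$
$$\widehat W=W+AG^{-\top}H_1+H_2G^{-\top}B^\top-AG^{-\top}H_3^\top G^{-\top}B^\top. \tag{8}$$
The linearization of $\widehat W$ is $\widetilde W=W+\mathcal LZ$, where $\mathcal LZ=A\Lambda^{-1}H_1+H_2\Lambda^{-1}B^\top$.

**Step 2: Deterministic bounds.** Since $\|Q\|_{\rm cap}=1$, we have $\|Q\|\le1$, $\|Q^\top U\|_{2,\max}\lesssim n^{-1/2}$ and $\|QV\|_{2,\max}\lesssim m^{-1/2}$. In particular, $\|QV\|_{\rm F}\lesssim\beta^{-2}$. From $W=AU^\top Q+QVB^\top-AU^\top QVB^\top$ and (3),
$$\|W\|_{\rm F}\lesssim1,\qquad\|W\|_{\max}\lesssim\min\{n^{-1},\,n^{-1/2}\|\mathcal P_M(Q)\|_{\rm F}\}. \tag{9}$$
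Consequently $\|Q_\perp\|\lesssim1$, $\|Q_\perp\|_{\rm F}\lesssim\sqrt n$, and $\|Q_\perp\|_{\ell_1}\le n+\sqrt{nm}\|W\|_{\rm F}\lesssim n\beta^2$. Therefore
$$\|\mathcal L\|\lesssim\frac\beta\lambda,\qquad|\mathcal L|_\infty\lesssim\frac{\beta}{\lambda\sqrt n},\qquad\|\mathcal L\|_{\rm HS}\asymp\frac{\|B\|_{\rm F}\|Q_\perp\|_{\rm F}}\lambda. \tag{10}$$
The lower bound in (10) holds because $U^\top Q_\perp=0$, so that $U^\top\mathcal LZ=\Lambda^{-1}B^\top Z^\top Q_\perp$.

Define
$$s_1^2=v(W),\qquad s_2^2=\mathbb Ev(\widetilde W)=s_1^2+\mathbb Ev(\mathcal LZ),\qquad s^2=\tfrac14(s_1^2+s_2^2).$$
Here and below, $v$ is the deterministic quadratic form of Lemma 1, evaluated at its argument. By that lemma and (10),
$$s\asymp s_2\asymp\tau\|W\|_{\rm F}+\tau^2\|B\|_{\rm F}\|Q_\perp\|_{\rm F}/\lambda. \tag{11}$$
Since $U^\top Q_\perp=0$ and $Q_\perp V=0$, we have $\mathcal P_M(W)=\mathcal P_M(Q)$. Also $\|B\|_{\rm F}\ge1$ and $\|Q\|_{\rm F}\le\|W\|_{\rm F}+\|Q_\perp\|_{\rm F}$. So (6), (9) and (11) give $\tau\Upsilon_Q\lesssim s\lesssim\tau$. Set
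$$\ell=\gamma\|W\|_{\max}+\tau^2\beta^2/\lambda,\qquad\delta=\ell/s.$$
Then $\tau\beta^2/\lambda\lesssim\delta\lesssim\delta_Q$. We prove the conditional bounds with $\delta$ in place of $\delta_Q$, and may assume $\delta\le1$.

**Step 3: The nonlinear terms.** Lemma 1 gives $\mathbb E\|H_0\|^2\lesssim\tau^2\beta^2$.

The maps $Z\mapsto H_2$ and $Z\mapsto ZB/\beta$ have operator norm $\lesssim1$, $|\cdot|_\infty\lesssim n^{-1/2}$, and Hilbert–Schmidt norm $\lesssim\sqrt n$. The same holds for the sum or difference of one column from each. By Lemmas 1 and 3 and (6), the squared norms of these images have mean $\lesssim\tau^2n\lesssim\lambda^2$ and variance
$$\lesssim(\tau^2+\gamma^2/n)\tau^2n\lesssim\tau^2\lambda^2.$$
By polarization, each entry of $H_3$ has variance $\lesssim\tau^2\beta^2\lambda^2$.

To bound the mean of $H_3$, note that the coefficients of $\mathcal B$ are
$$\mathcal B_{ij,i'j'}=\mathbf 1_{i=i',\,j=j'}-\mathbf 1_{i=i'}-\mathbf 1_{j=j'}+1/m. \tag{12}$$
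Thus Lemma 1 gives $\sum_{i,j'}|\mathbb EZ_{ij}Z_{i'j'}|\lesssim\tau^2$ for each $(i',j)$. Since $H_3=\sum A_i^\top Z_{ij}(Q_\perp)_{i'j}Z_{i'j'}B_{j'}$, we get $\|\mathbb EH_3\|\lesssim\tau^2\|Q_\perp\|_{\ell_1}/n\lesssim\tau^2\beta^2$. Hence $\mathbb E\|H_3\|^2\lesssim\tau^2\beta^2\lambda^2$.

For a large constant $C$, let $\mathcal G$ be the event
$$\|H_0\|\le\lambda/2,\qquad\|H_2\|_{\rm F}+\|ZB\|_{\rm F}/\beta\le C\lambda,\qquad\|H_3\|\le\tau\beta\lambda/\sqrt\delta .$$
Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\lesssim\tau^2\beta^2/\lambda^2+\delta\lesssim\delta$. On $\mathcal G$ we have $\|G^{-1}\|\le2/\lambda$ and $\|G^{-1}-\Lambda^{-1}\|\le2\|H_0\|/\lambda^2$. Therefore
$$|R|\lesssim\frac{\|H_0\|\|H_3\|}{\lambda^2},\qquad\|\widehat W-\widetilde W\|_{\rm F}\lesssim\frac{\beta\|H_0\|}\lambda+\frac{\beta\|H_3\|}{\lambda^2},$$
and so
$$\mathbb E[|R|\mathbf 1_{\mathcal G}]\lesssim\ell,\qquad\mathbb E[v(\widehat W-\widetilde W)\mathbf 1_{\mathcal G}]\lesssim\ell^2. \tag{13}$$

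**Step 4: Fourth moments of the weights.** We claim that
$$\Gamma(W)\lesssim\ell s,\qquad\mathbb E[\Gamma(\widehat W)^2\mathbf 1_{\mathcal G}]\lesssim\ell^2s^2. \tag{14}$$
The first bound follows from $\|W\|_{\ell_4}^2\le\|W\|_{\max}\|W\|_{\rm F}$. For the second, we treat the remaining terms of (8).

On $\mathcal G$, the $(i,j)$ entry of the two middle terms is at most
$$(2/\lambda)\big(\|A_i\|\|H_1e_j\|+\|e_i^\top H_2\|\|B_j\|\big)$$
in absolute value. This is bounded by a sum of $2r$ terms $|\langle Z,F\rangle|$ with deterministic $F$, where $\|F\|_{\rm F}\lesssim\beta/(\lambda\sqrt n)$ and $\|F\|_{\max}\lesssim1/(\lambda n)$. Summing over all these $F$ and all $(i,j)$,
$$\sum\|F\|_{\rm F}^2\lesssim\|B\|_{\rm F}^2\|Q_\perp\|_{\rm F}^2/\lambda^2\lesssim s^2/\tau^4.$$
By Lemma 3 and (6),
$$\tau^2\gamma^2\sum\mathbb E\langle Z,F\rangle^4\lesssim\gamma^2\Big(\frac{\tau^2\beta^2}{\lambda^2n}+\frac{\gamma^2}{\lambda^2n^2}\Big)s^2\lesssim\frac{\tau^4\beta^4}{\lambda^2}s^2\le\ell^2s^2 .$$

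The last term of (8) has entries $\lesssim\|H_3\|\|A_i\|\|B_j\|/\lambda^2$. On $\mathcal G$, its value of $\Gamma$ is therefore
$$\lesssim\frac{\tau\gamma\beta\|H_3\|^2}{n\lambda^4}\lesssim\frac{\tau^4\beta^4}{\lambda^2\delta}\le\ell s .$$
This proves (14).

**Step 5: The conditional variance and its estimate.** Call a random variable $\eta$ *small* if $\mathbb E[\eta^2\mathbf 1_{\mathcal G'}]\lesssim\delta^2$ for some event $\mathcal G'$ determined by $\mathcal I$ with $\mathbb P(\mathcal G'^c)\lesssim\delta$. Sums of small variables are small. By Chebyshev's inequality, we may also require $|\eta|\le1/2$ on $\mathcal G'$.

Write $v(F)=\|\Sigma^{1/2}F\|_{\rm F}^2$, where $\|\Sigma\|\lesssim\tau^2$. Lemma 3 applied to $\Sigma^{1/2}\mathcal L$, together with (6), (10) and (11), gives
$$\operatorname{Var}v(\widetilde W)\lesssim\Big(\frac{\tau^4\beta^2}{\lambda^2}+\frac{\gamma^2\tau^2\beta^2}{\lambda^2n}\Big)s^2\lesssim\ell^2s^2 .$$
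So $(v(\widetilde W)-s_2^2)/s^2$ is small. By (13), $v(\widehat W-\widetilde W)^{1/2}/s$ is small as well. Moreover,
$$|v(\widehat W)-v(\widetilde W)|\le v(\widehat W-\widetilde W)^{1/2}\big\{2v(\widetilde W)^{1/2}+v(\widehat W-\widetilde W)^{1/2}\big\},$$
and the braces are $O(s)$ on the associated events. Hence $v(\widehat W)/s_2^2-1$ is small.

Let $Z_l=\bar Y_{\mathcal I_l}-M$, which has covariance $4\Sigma$. Steps 3 and 4 apply to $W_1$ and $W_2$ with different constants. The linearizations of $W_1\pm W_2$ are $2W+\mathcal L(Z_1+Z_2)$ and $\mathcal L(Z_1-Z_2)$. With $a=\mathbb Ev(\mathcal LZ)$, their values of $v$ have means $4s_1^2+8a$ and $8a$. Their variances are $\lesssim\ell^2s^2$, by the Efron–Stein inequality over the two blocks and Lemma 3 applied to one block at a time. Since
$$\tfrac18(4s_1^2+8a)-\tfrac3{32}\cdot8a=\tfrac12s_1^2+\tfrac14a=s^2,$$
the preceding argument shows that $\{\frac18v(W_1+W_2)-\frac3{32}v(W_1-W_2)\}/s^2-1$ is small.

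It remains to replace $v$ by $\hat v$. For fixed $F$, Lemma 1 gives $\mathbb E\hat v(F)=v(F)$. We show that $\operatorname{Var}\hat v(F)\lesssim\Gamma(F)^2$.

By Lemma 2, the first term of $\hat v(F)$ has variance $\lesssim\sigma^4(m/N)^3\|F\|_{\ell_4}^4\lesssim\Gamma(F)^2$. The centered second term is $O(1/N)$ times
$$\mathcal B(F\circ\Delta,F\circ(Z_3+Z_4))+\mathcal B(F\circ Z_3,F\circ Z_4).$$
By (12), $\mathcal B$ is a symmetric matrix with entries bounded by $1$ and absolute row sums at most $4m$. Its $\ell_4\to\ell_4$ norm is therefore at most $4m$. The two summands have variances bounded, respectively, by constant multiples of
$$\tau^2\|F\circ\mathcal B(F\circ\Delta)\|_{\rm F}^2\lesssim\tau^2m^2\sigma^2\|F\|_{\ell_4}^4,\qquad\tau^4\sum F_{ij}^2\mathcal B_{ij,i'j'}^2F_{i'j'}^2\lesssim\tau^4m\|F\|_{\ell_4}^4 .$$
After division by $N^2$, both are $\lesssim\Gamma(F)^2$.

Now condition on $\mathcal I_1\cup\mathcal I_2$, take $F=W_1\pm W_2$, and use (14). It follows that $\hat s^2/s^2-1$ is small, and hence so is $\hat s/s-1$. As $s\lesssim\tau$, this proves the conditional bound on $\hat s$.

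**Step 6: Normal approximation.** Let $\mathcal G'$ be the intersection of the events above. On $\mathcal G'$, (7) and Lemma 2 for the block $\mathcal J$ give
$$\mathbb P\big(\langle\widehat M-M,Q\rangle\le x\hat s\mid\mathcal I\big)=\Phi\Big(\frac{2x\hat s-L-R}{v(\widehat W)^{1/2}}\Big)+O\Big(\frac{\Gamma(\widehat W)}{s^2}\Big).$$
For $|w-1|\le1/2$ and all $x,y$, we have $|\Phi(xw-y)-\Phi(x-y)|\lesssim|w-1|(1+|y|)$. To see this, differentiate in $w$ and use $|x|\le2(|xw-y|+|y|)$.

Replace, in turn, $v(\widehat W)$ by $s_2^2$, $R$ by $0$, and $\hat s$ by $s$. The normal term becomes $\Phi((2xs-L)/s_2)$, with an error of order
$$|v(\widehat W)/s_2^2-1|+|R|/s+|\hat s/s-1|(1+|L|/s).$$
By (13), (14), Step 5 and $\mathbb EL^2\le4s^2$, all the errors have expectation $O(\delta)$ on $\mathcal G'$. Thus, with $\mathcal N$ an independent standard normal variable, uniformly in $x$,
$$\mathbb P\big(\langle\widehat M-M,Q\rangle\le x\hat s\big)=\mathbb P(L+s_2\mathcal N\le2xs)+O(\delta).$$

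The variable $L+s_2\mathcal N$ has variance $4s^2$. Represent $s_2\mathcal N$ by $q$ extra rounds, each contributing $s_2q^{-1/2}\Phi^{-1}(\zeta_{t1})$. Apply Lemma 2 and let $q\to\infty$. The last probability is then $\Phi(x)+O(\Gamma(W)/s^2)=\Phi(x)+O(\delta)$. The same proof, with $s$ in place of $\hat s$, gives the conditional bound
$$\sup_x\big|\mathbb P(\langle\widehat M-M,Q\rangle\le xs)-\Phi(x)\big|\lesssim\delta_Q. \tag{15}$$

Finally, $\Upsilon_Q\lesssim1$ implies $\delta_Q\gtrsim b\sqrt{\alpha/(nT)}$. By (2), $\mathbb P(\mathcal E^c)\lesssim b\sqrt\alpha/(n\sqrt T)\lesssim\delta_Q$, so the conditioning can be removed. ∎

### A.2 Proof of Theorem 2

Keep the notation of A.1. Let $W_0=\mathcal P_M(Q)$ and $s_0^2=\sigma^2(m/T)\|W_0\|_{\rm F}^2$. Let $q^2$ be the last term of the asserted bound. We may assume $q\le1$.

On $\mathcal E$, put $\eta^2=\|A-U\|_{\rm F}^2+\|B-V\|_{\rm F}^2$ for the normalized instruments. By (3) and (4), $\mathbb E[\eta^2\mathbf 1_{\mathcal E}]\lesssim b^2\alpha/T_0$. The matrix
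$$W-W_0=(A-U)U^\top Q(I-VV^\top)+(I-AU^\top)QV(B-V)^\top$$
has Frobenius norm $\lesssim\eta\|W_0\|_{\rm F}$. It is orthogonal to $W_0$ because $\mathcal P_M(W)=W_0$. Lemma 1 therefore gives
$$\sigma^2\|W_0\|_{\rm F}^2\le\frac Nms_1^2\le\sigma^2(1+C\eta^2)\|W_0\|_{\rm F}^2+4\|W_0\circ\Delta\|_{\rm F}^2 .$$
Also $\|B\|_{\rm F}^2\|Q_\perp\|_{\rm F}^2\lesssim(1+\eta^2)\|Q\|_{\rm F}^2+\beta^2\eta^2\|W_0\|_{\rm F}^2$. By (6) and (10), $\mathbb Ev(\mathcal LZ)\lesssim(q^2+\eta^2)s_0^2$. Since $2N=T-T_0$,
$$0\le\frac{s^2}{s_0^2}-1\lesssim\frac{T_0}T+\eta^2+\frac{\|W_0\circ\Delta\|_{\rm F}^2}{\sigma^2\|W_0\|_{\rm F}^2}+q^2 .$$
Combine (15) with $\sup_x|\Phi(xs_0/s)-\Phi(x)|\lesssim s^2/s_0^2-1$, and average over the first $T_0$ rounds using (4). This proves the first assertion.

Now assume the hypotheses of (1), so that $y=T/(\alpha\log^2m)$ exceeds a large multiple of $b^2$. Then $k\alpha\log(mT)/T\lesssim(1+\log y)/y\lesssim y^{-1/2}$. The stated $k$ and $T_0$ thus satisfy (2) and (b). Put
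$$D=\rho\sqrt{\frac{\alpha}{Tn}}\,\frac{\|Q\|_{\ell_1}}{\|W_0\|_{\rm F}}.$$
Incoherence gives $\|W_0\|_{\rm F}\lesssim\|Q\|_{\ell_1}/\sqrt n$, so $\rho\sqrt{\alpha/T}\lesssim D$. Hence $T_0/T+b^2\alpha/T_0\lesssim y^{-1/2}+D$. Moreover, $q^2\le q\le D$ and $\delta_Q\le\sqrt{\alpha/T}+D$. The total is $O(y^{-1/2}+D)$, as claimed. ∎

### A.3 Proof of Theorem 3

Rescale so that $\omega=1$, and relabel the tasks so that $Q$ matches $i$ to $i$.

(i) Draw $z$ uniformly from $\{\pm1\}^m$. For $\theta=\pm1$, let $M_{ij}=\theta z_iz_j$, so that $\langle M,Q\rangle=\theta n$. Let $\mathbb P_\theta$ be the law of the data averaged over $z$. An estimate with error less than $n$ identifies $\theta$. It thus suffices to show that the total variation distance between $\mathbb P_1$ and $\mathbb P_{-1}$ is at most $1/3$.

Form the multigraph on $[m]$ with one edge $f=\{i,\pi_t(i)\}$ for each observed reward $y_f$. Let $\mathbb P_0$ keep the law of the matchings and draw the rewards independently from $\frac12N(1,\sigma^2)+\frac12N(-1,\sigma^2)$. Given the matchings,
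$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\mathbb E_z\prod_{f=\{i,j\}}\big(1+\theta z_iz_j\tanh(y_f/\sigma^2)\big)=\sum_S\prod_{f\in S}\theta\tanh(y_f/\sigma^2),$$
where $S$ ranges over edge sets in which all degrees are even. Under $\mathbb P_0$, the hyperbolic tangents are independent and centered, with variance
$$\eta\le\min\{1,(1+\sigma^2)/\sigma^4\}\le8/(1+\sigma)^2.$$
Every such $S$ is an edge-disjoint union of cycles, where loops and double edges count as cycles. So the conditional $\chi^2$-divergence is
$$\sum_{S\ne\emptyset}\eta^{|S|}\le\exp(\Xi)-1,\qquad\Xi=\sum_{\text{cycles }\mathcal C}\eta^{|\mathcal C|}.$$

Every edge has an endpoint in $[n]$. To specify a cycle, first list its $h\ge1$ vertices in $[n]$, in at most $n^h$ ways. Consecutive vertices are joined either by one edge, with at most $2T$ choices of round and direction, or through a vertex outside $[n]$, with at most $mT^2$ choices. Any $l$ distinct prescribed assignments occur with probability at most $(\mathrm e/m)^l$, because $m(m-1)\cdots(m-l+1)\ge(m/\mathrm e)^l$ for $l\le m$ and rounds are independent. Hence
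$$\mathbb E\,\Xi\le\sum_{h\ge1}\Big(\frac{2\mathrm eT\eta}\alpha+\frac{\mathrm e^2T^2\eta^2}\alpha\Big)^h .$$
Since $T\eta\le8c\sqrt\alpha$, this tends to zero with $c$. By Markov's inequality, for small $c$ both laws are within total variation $1/6$ of $\mathbb P_0$.

(ii) Compare the all-ones matrix with the matrix obtained by multiplying its first $n$ columns by $1+h$, where $h=\min\{1,\sigma\sqrt{m/T}/(2n)\}$. Their values differ by $hn$. The Kullback–Leibler divergence is $Tn^2h^2/(2m\sigma^2)\le1/8$, so the total variation distance is at most $1/4$. Under one of the two matrices, the error is therefore at least $hn/2$ with probability at least $3/8$. ∎

## B Proof of Proposition 1

Let $\|H\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^n}x^\top Hy$. The following lemma is proved in Appendix C.

**Lemma 4.** *Let $\bar Y_1,\bar Y_2$ come from independent blocks of $N$ rounds with $M'=0$, and let $f=\|\bar Y_1\bar Y_2^\top-MM^\top\|_{\infty\to1}$. With $\mathcal V=\tau^2n^2(\lambda^2+\tau^2m)$, we have $\mathbb Ef\lesssim\sqrt{n\mathcal V}$ and $\operatorname{Var}f\lesssim\mathcal V$.*

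Put $\epsilon^2=b^2\sqrt\alpha/T_0\le1/C_1$. For the first four blocks, $\tau^2\sqrt{nm}\asymp\epsilon^2\lambda^2$ and $\gamma^2\lesssim\tau^2n\sqrt\alpha$. Write $Z_l=\bar Y_l-M$. Below, $c$ is a small constant and $C_1$ is chosen large in terms of $c$. Each step is conditional on the earlier blocks and on the success of the earlier steps.

**Step 1: The semidefinite program.** Here $\mathcal V\lesssim\epsilon^2n\lambda^4$. By Lemma 4, $f\le cn\lambda^2$ except with probability $O(\epsilon^2/n)$.

Grothendieck's inequality gives $|\langle H,\Pi\rangle|\le2\|H\|_{\infty\to1}\max_i\Pi_{ii}$ for every $\Pi\succeq0$. So, for small $c$, every feasible $\Pi$ satisfies
$$|\langle\bar Y_1\bar Y_2^\top-MM^\top,\Pi\rangle|\le\lambda^2/100 .$$
The feasible point $UU^\top$ maximizes $\langle MM^\top,\Pi\rangle$. Hence $|\hat\lambda^2-\|M\|_{\rm F}^2|\le\lambda^2/100$, which gives $\|M\|/1.01\le\hat\lambda\lesssim\lambda$. Furthermore,
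$$\|\widehat\Pi-UU^\top\|_{\rm F}^2\le2(r-\operatorname{tr}U^\top\widehat\Pi U)\le2\lambda^{-2}\langle MM^\top,UU^\top-\widehat\Pi\rangle\le1/25 .$$
The top $r$ eigenvalues of $\widehat\Pi$ are thus at least $4/5$. It follows that $A_0A_0^\top\preceq\frac54\widehat\Pi$ and $A_0^\top UU^\top A_0\succeq\frac35I$. In particular, $\|A_0\|_{2,\max}\lesssim n^{-1/2}$.

**Step 2: The instruments.** Let $B^*=M^\top A_0/\hat\lambda$ and $E=Z_3^\top A_0/\hat\lambda$. The rows of $B^*$ have norm at most $R_0/2$, so $\|B-B^*\|_{\rm F}\le\|E\|_{\rm F}$. Clipping moves row $j$ by at most $(\|E_j\|-R_0/2)_+\le2\|E_j\|^2/R_0$. By incoherence of $V$,
$$\|V^\top(B-B^*)\|\le\|V^\top E\|+\|E\|_{\rm F}^2/(2\sqrt\alpha).$$
Lemmas 1 and 3 give
$$\mathbb E\|V^\top E\|^2\lesssim\frac{\epsilon^2}n,\qquad\mathbb E\|E\|_{\rm F}^2\lesssim\epsilon^2\sqrt\alpha,\qquad\operatorname{Var}\|E\|_{\rm F}^2\lesssim\frac{\tau^2+\gamma^2/n}{\lambda^2}\,\epsilon^2\sqrt\alpha\lesssim\frac{\epsilon^4\sqrt\alpha}n .$$
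So, except with probability $O(\epsilon^2/n)$, we have $\|V^\top E\|\le c$ and $\|E\|_{\rm F}^2\le c\sqrt\alpha$. The singular values of $V^\top B^*$ lie between a positive constant and $1.01$. For small $c$ we conclude that $\|(V^\top B)^{-1}\|\lesssim1$, $\|V^\top B\|\le2$ and $\|B\|_{\rm F}\lesssim\alpha^{1/4}$.

The rows of $A^*=MB/\hat\lambda$ then have norm at most $R_0$, so $\|A-A^*\|_{\rm F}^2\le\|Z_4B\|_{\rm F}^2/\hat\lambda^2$. By Lemmas 1 and 3, the right side has mean $O(\epsilon^2)$ and variance $O(\epsilon^4/n)$. Since $\|(U^\top A^*)^{-1}\|\lesssim1$, we get $\|(U^\top A)^{-1}\|\lesssim1$ except with probability $O(\epsilon^2/n)$.

The row bounds in (3) hold by clipping. The columns of $A^*$ and $B^*$ lie in the spans of $U$ and $V$, respectively. The mean bounds above therefore give the first line of (4).

**Step 3: The initial estimate.** Normalize $U^\top A=V^\top B=I$, define $P,P'$ as in A.1, and consider one update with $\bar Y=M+Z$. The matrix $\bar Y-\bar YJ(\bar Y)\bar Y$ is annihilated by $A^\top$ on the left and by $B$ on the right. Hence
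$$\bar YJ(\bar Y)\bar Y-M=PZ+ZP'-PZP'+(I-P)ZJ(\bar Y)Z(I-P').$$
Put
$$\eta_{ij}=\frac{\|e_i^\top ZB\|}{\sqrt m}+\frac{\|A^\top Ze_j\|}{\sqrt n}+\frac{\|A^\top ZB\|}{\sqrt{nm}} .$$
If $\eta_{ij}\le\omega/2$, then $\|(A^\top\bar YB)^{-1}\|\le2/\lambda$, and the $(i,j)$ entry above is $\lesssim\eta_{ij}+\eta_{ij}^2/\omega\lesssim\eta_{ij}$. The truncation level lies between $\|M\|_{\max}$ and $C\omega$, so truncation cannot increase the error and caps it at $O(\omega)$. In all cases, the new iterate satisfies
$$|(M^{\sf new}-M)_{ij}|\lesssim\min\{\eta_{ij},\omega\}. \tag{16}$$
For a block of size $N$, Lemma 1 gives $\mathbb E\eta_{ij}^2\lesssim\tau^2/n=\varsigma^2\alpha/N$.

Under (a), every iterate is within $O(\omega)=O(\sigma)$ of $M$ entrywise.

Under (b), the third term of $\eta_{ij}$ is at most a constant times the maximum over $i$ of the first. Each coordinate of the first two terms is a sum of $N$ independent centered variables $x_t$. Before centering, a row summand has $\psi_2$-norm $\lesssim\varsigma\sqrt\alpha/N$. A column summand vanishes unless column $j$ is used, which has probability $1/\alpha$, and its conditional $\psi_2$-norm is $\lesssim\varsigma\alpha/N$. In both cases,
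$$\sum_t\mathbb E|x_t|^q\le q!\,(N/\alpha)(C\varsigma\alpha/N)^q\qquad(q\ge2).$$
Bernstein's inequality and (16) give
$$\|M^{\sf new}-M\|_{\max}\le\tfrac12(\sigma+\|M'-M\|_{\max})$$
except with probability $Cm\exp(-c'N/\alpha)$. Since $N\ge T_0/(6k)$, all $k+1$ updates succeed except with probability $O(1/(nT))=O(\epsilon^2/n)$. The last two iterates are then within $\sigma+2^{-k}\|M\|_{\max}\le2\sigma$ of $M$.

Under either condition, this completes (3). The last update has $\varsigma\lesssim\sigma$ and $N=T_0/6$, so (16) gives the second line of (4). ∎

## C Proofs of Technical Lemmas

### C.1 Two inequalities for random matchings

Extend each $\pi_t$ to a uniform permutation of $[m]$ by adding dummy rows, which contribute zero to every sum. A *move* $u=(t,\{i,i'\})$, with $i=i'$ allowed, swaps $\pi_t(i)$ with $\pi_t(i')$ and redraws $\zeta_{ti}$ and $\zeta_{ti'}$. The data before and after a move form an exchangeable pair. Each $(t,i)$ belongs to exactly $m$ moves, and these send row $i$ to each column once.

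Write $f^u$ for the value of a statistic $f$ after the move. Then $Z^u=Z-g_u^-+g_u^+$, where $g_u^-$ and $g_u^+$ are the sums of the at most two removed and inserted terms. For any matrix $F$ determined by the current data,
$$\frac1m\sum_u\mathbb E[\langle g_u^+,F\rangle^2\mid\text{data}]\lesssim\tau^2\|F\|_{\rm F}^2. \tag{17}$$

**Poincaré inequality.** Every square-integrable $f$ satisfies
$$\operatorname{Var}f\le\frac1{2m}\sum_u\mathbb E(f-f^u)^2=\frac1m\sum_u\mathbb E(f-f^u)_+^2. \tag{18}$$
To prove this, let $\mathcal T_uf=\mathbb E[f^u\mid\text{data}]$, which is a self-adjoint contraction. The middle expression equals $m^{-1}\sum_u\mathbb E[f(I-\mathcal T_u)f]$. Each $\mathcal T_u$ preserves the subspaces of the Hoeffding decomposition in the variables $\zeta$, so it suffices to treat each component.

A component involving some $\zeta_{ti}$ is annihilated by the $m$ moves containing $(t,i)$, which gives (18) for it. The remaining component depends only on the permutations. The walk that transposes a uniform pair from $[m]^2$ has spectral gap $2/m$ (Diaconis and Shahshahani, 1981). This is (18) for one permutation, and it tensorizes over rounds.

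**Symmetrization.** Let $Z^\varepsilon=\sum\varepsilon_{ti}g_{ti}$, with independent uniform signs $\varepsilon_{ti}$. For every seminorm and $q\in\{1,2\}$,
$$\mathbb E|Z|^q\le4^q\,\mathbb E|Z^\varepsilon|^q. \tag{19}$$
Draw $a$ uniformly modulo $m$, pair row $i$ with row $a-i$, and perform these disjoint moves in all rounds. Call the result $Z^*$. Each row receives a uniform column and fresh noise, so $\mathbb E[Z^*\mid\text{data}]=0$. Jensen's inequality gives $\mathbb E|Z|^q\le\mathbb E|\sum_u(g_u^--g_u^+)|^q$, where the sum is over the performed moves.

Given $a$, interchanging the old and new states of any of these moves preserves the joint law. We may thus insert independent signs, which gives the bound $2^q\mathbb E|\sum_u\varepsilon_ug_u^-|^q$. Separate the first and second members of the pairs. Each of the two resulting sums is distributed as a subsum of $Z^\varepsilon$, so Jensen's inequality yields (19).

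### C.2 Proof of Lemma 1

Let $a=F\circ\Delta$. Two distinct entries are observed in the same round with probability $1/(m(m-1))$ if they share no row or column, and with probability zero otherwise. The variance of $\langle Y_t-X_t\circ M',F\rangle$ is therefore
$$\frac1m\sum_{i,j}F_{ij}^2(\sigma_{ij}^2+\Delta_{ij}^2)+\frac{(\mathbf 1^\top a\mathbf 1)^2-\|a\mathbf 1\|^2-\|a^\top\mathbf 1\|^2+\|a\|_{\rm F}^2}{m(m-1)}-\frac{(\mathbf 1^\top a\mathbf 1)^2}{m^2}.$$
Multiplying by $m^2/N$ gives the formula. The lower bound follows by conditioning on the matchings. For the upper bound, $(\mathbf 1^\top a\mathbf 1)^2\le m\|a^\top\mathbf 1\|^2$ implies $\mathcal B(a,a)\le\|a\|_{\rm F}^2$. ∎

### C.3 Proof of Lemma 2

The variance bound follows from (18).

For the normal approximation we use the following theorem of Shao and Zhang (2019). If $(X,X')$ is exchangeable, $D=X-X'$, and $\mathbb E[D\mid X]=\theta X$ with $0<\theta<1$, then
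$$\sup_x|\mathbb P(X\le x)-\Phi(x)|\le\mathbb E\Big|1-\frac{\mathbb E[D^2\mid X]}{2\theta}\Big|+\frac1\theta\,\mathbb E\big|\mathbb E[D|D|\mid X]\big| .$$

Scale so that $\operatorname{Var}S=1$, and put $X=S-\mathbb ES$ and $D_u=S-S^u$. The $m$ moves containing $(t,i)$ send row $i$ to every column, so $\sum_u\mathbb E[D_u\mid\text{data}]=mX$. A uniformly chosen move thus satisfies the hypothesis, with $\theta$ equal to $m$ divided by the number of moves. By Jensen's inequality, the Kolmogorov distance is at most $\mathbb E|1-\Psi_1/2|+\mathbb E|\Psi_2|$, where
$$\Psi_1=\frac1m\sum_u\mathbb E[D_u^2\mid\text{data}],\qquad\Psi_2=\frac1m\sum_u\mathbb E[D_u|D_u|\mid\text{data}].$$
Exchangeability gives $\mathbb E\Psi_1=2$ and $\mathbb E\Psi_2=0$.

The summand for $u$ depends only on the rows in $u$. So a move $u'$ changes only the at most $2m$ summands that share a round and a row with it, which we denote by $u\sim u'$. By Cauchy–Schwarz,
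$$\mathbb E(\Psi_l-\Psi_l^{u'})^2\le\frac8m\sum_{u\sim u'}\mathbb ED_u^4 .$$
Then (18) gives $\operatorname{Var}\Psi_l\le\frac8m\sum_u\mathbb ED_u^4\lesssim\sum_{t,i}\mathbb E\phi_{ti}^4$. This proves the bound, and the last assertion follows from (5). ∎

### C.4 Proof of Lemma 3

Let $x=w+\mathcal LZ$ and $x_u=x-\mathcal Lg_u^-$. The move $u$ changes $\|x\|^2$ by
$$\big(\|x_u+\mathcal Lg_u^+\|^2-\|x_u\|^2\big)-\big(\|x_u+\mathcal Lg_u^-\|^2-\|x_u\|^2\big).$$
By exchangeability, the two brackets have the same law. The first equals
$$2\langle x,\mathcal Lg_u^+\rangle-2\langle\mathcal Lg_u^-,\mathcal Lg_u^+\rangle+\|\mathcal Lg_u^+\|^2.$$
By (18), followed by (17) and (5),
$$\operatorname{Var}\|x\|^2\lesssim\frac1m\sum_u\mathbb E\big[\langle\mathcal L^*x,g_u^+\rangle^2+\|\mathcal Lg_u^-\|^4\big]\lesssim\tau^2\|\mathcal L\|^2\,\mathbb E\|x\|^2+\tau^2\gamma^2|\mathcal L|_\infty^2\|\mathcal L\|_{\rm HS}^2 .$$
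Finally, Lemma 1 gives $\mathbb E\|x\|^2\lesssim\|w\|^2+\tau^2\|\mathcal L\|_{\rm HS}^2$. ∎

### C.5 Proof of Lemma 4

**Column sizes.** Let $\bar d=N/\alpha$, $C_j=\sum_{t,i}\|g_{ti}e_j\|^2$ and $D_j=\sum_{t,i}\|g_{ti}e_j\|$. A column is used at most once per round, and rounds are independent. So (5) gives, for a constant $C_*$,
$$\mathbb EC_j\le C_*\tau^2n,\qquad\operatorname{Var}C_j\lesssim\frac{(\tau^2n)^2}{\bar d},\qquad(\mathbb ED_j)^2\lesssim\tau^2n\bar d,\qquad\operatorname{Var}D_j\lesssim\tau^2n .$$
Call column $j$ *heavy* if $C_j>2C_*\tau^2n$. This has probability $\lesssim1/(1+\bar d)$, and a heavy column satisfies $C_j\le2(C_j-\mathbb EC_j)^2/(C_*\tau^2n)$. Therefore
$$\mathbb E[C_j\mathbf 1_{\rm heavy}]\lesssim\frac{\tau^2n}{1+\bar d},\qquad\mathbb E[D_j^2\mathbf 1_{\rm heavy}]\lesssim\tau^2n,\qquad\mathbb ED_j^2\lesssim\tau^2n(1+\bar d). \tag{20}$$

**One fixed factor.** Maxima below are over $y\in\{\pm1\}^n$. For a fixed $H\in\mathbb R^{n\times m}$, put
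$$\mathcal V(H)=\tau^2n\Big(\max_y\|H^\top y\|^2+\frac1{1+\bar d}\sum_j\|He_j\|_{\ell_1}^2\Big).$$
Separating the heavy columns and using (20), we get
$$\mathbb E\max_y\sum_jC_j(H^\top y)_j^2\lesssim\mathcal V(H). \tag{21}$$
Given the data, $x^\top Z^\varepsilon H^\top y$ is a Rademacher sum with variance $\sum_jC_j(H^\top y)_j^2$. The maximal inequality for $4^n$ sub-Gaussian variables, together with (19) and (21), gives
$$\mathbb E\|ZH^\top\|_{\infty\to1}\lesssim\sqrt{n\mathcal V(H)}. \tag{22}$$

Next let $f_H=\|(M+Z)H^\top-MM^\top\|_{\infty\to1}$, attained at $(x,y)$. Then $(f_H-f_H^u)_+\le|x^\top(g_u^--g_u^+)H^\top y|$. For the removed terms,
$$\frac1m\sum_u(x^\top g_u^-H^\top y)^2\le2\sum_jC_j(H^\top y)_j^2 .$$
By (17), the inserted terms contribute $O(\tau^2n\|H^\top y\|^2)$. So (18) and (21) give
$$\operatorname{Var}f_H\lesssim\mathcal V(H). \tag{23}$$

**The random factor.** We show that $\mathbb E\mathcal V(\bar Y_2)\lesssim\mathcal V$. Since $M'=0$, we have $\|\bar Y_2e_j\|_{\ell_1}\le D_j$, and (20) handles the second term of $\mathcal V(\bar Y_2)$. For the first term, $\|M^\top y\|^2\lesssim n\lambda^2$. By (19), it remains to show
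$$\mathbb E\max_y\|(Z^\varepsilon)^\top y\|^2\lesssim\tau^2nm.$$
The heavy columns contribute at most $\sum_j\mathbb E[D_j^2\mathbf 1_{\rm heavy}]\lesssim\tau^2nm$. Given the data and $y$, the other coordinates $z_j$ of $(Z^\varepsilon)^\top y$ are independent Rademacher sums with variance at most $2C_*\tau^2n$. Hence $\mathbb E_\varepsilon\exp\{z_j^2/(8C_*\tau^2n)\}\le\sqrt2$. By Jensen's inequality,
$$\mathbb E_\varepsilon\max_y\sum_{j\text{ not heavy}}z_j^2\le8C_*\tau^2n\log(2^n2^{m/2})\lesssim\tau^2nm .$$

**Conclusion.** By convexity, $\mathcal V(M)\le\mathbb E\mathcal V(\bar Y_2)\lesssim\mathcal V$. Since $\bar Y_1\bar Y_2^\top-MM^\top=Z_1\bar Y_2^\top+MZ_2^\top$, the bound on $\mathbb Ef$ follows from (22). The statistic $f$ is symmetric in the two blocks, so the Efron–Stein inequality and (23) give
$$\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f\mid\bar Y_2)\lesssim\mathcal V.$$
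∎
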